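# On the Capacity of Direct-Route Urban Airspace Under Ground and Airborne Delay Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Urban Air Mobility (UAM) traffic manager who cannot reroute aircraft can still hold them on the ground or slow them in the air. We determine, outside a transition range of the parameters, how much traffic these two controls support. Requests are Poisson, have a bounded origin-destination density, and ask for straight flights of length of order $D$ in a square of side $D$, measured in separation minima. Aircraft share a top speed and use $H$ altitude layers, where $3\le H\le D$. Total delay is limited to $L$ and airborne delay to $R$, where $1\le R\le L$. For every small fixed $\eta>0$, large $D$, and $D^\eta\le L\le D$, the capacity equals, within a factor $D^\eta$,
$$H^2R\ \text{ if } H^2LR\le D^{1-\eta},\qquad \min\{H^2LR,\,HD\}\ \text{ if } H^2L^{2/3}R\ge D^{1+\eta}.$$
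The upper bounds hold for clairvoyant managers. The lower bounds come from online policies that give every request the same guarantee. In particular, three layers can run within a factor $D^\eta$ of the packing limit with delay $D^{3/5+\eta}$, a vanishing fraction of the flight time. With $H\ge D^{1/7}$ layers, the optimal delay at this load is $\sqrt{D/H}$ within a factor $D^\eta$, whereas ground holding alone needs roughly its square.

*Key words:* Urban Air Mobility, Airspace Capacity, Ground Holding, Speed Control, Fairness, Risk Aversion

## 1 Introduction

UAM promises point-to-point flights at densities far above those of conventional aviation. Its appeal rests on direct routes and short waits, while batteries leave little room for delay in the air. Whether these requirements are compatible at high density is a basic question for UAM traffic management.

Sun, Deng, Wei and Xie (hereafter Sun et al.) formulate the manager's task as FairUAM, a two-stage model. Routes are fixed first. Once demand and capacity are known, aircraft receive ground and airborne delays, subject to one limit on total delay and another on airborne delay. The objective is the Conditional Value-at-Risk (CVaR) of a combination of efficiency and min-max fairness. Their Seattle case study has at most 45 aircraft, and every reported solution has zero average airborne delay.

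This leaves open how the two delay limits govern capacity when traffic is dense, and whether ground holding remains sufficient. We study these questions in a planar version of the second stage, where every crossing of two routes is a bottleneck. When the limits are small, ground delay contributes almost nothing. When they are large enough, capacity is their *product*.

### 1.1 Literature Review

Air traffic flow management models take capacities as input (Bertsimas and Stock Patterson 1998), and departure-time deconfliction has been studied computationally (Barnier and Allignol 2012). Capacity itself is usually estimated by simulating particular resolution algorithms (Bulusu et al. 2018) or by counting conflicts in prescribed flows (Sunil et al. 2018, Kendall and Clarke 2026). Conflict counts explain the benefit of assigning layers by heading, which is the source of our factor $H^2$. They do not bound what an optimal scheduler can do.

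On graphs, fixed routes can be scheduled in time proportional to congestion plus route length (Leighton et al. 1994), and forbidding waiting en route can be much worse (Busch et al. 2006). Well-separated robots that may leave their straight paths can be moved with constant stretch (Demaine et al. 2018). These positive results allow delays as long as the trip. Constant delays are known for certain axis-parallel train networks (De Carufel et al. 2021), and two crossing aircraft flows can interleave in stripes (Mao et al. 2001). We use such stripes too. The difficulty here is a continuum of headings that cannot be rounded.

Our upper bounds adapt the container method of Kleitman and Winston (1982) and velocity averaging (Golse et al. 1988, Bournaveas and Perthame 2001). The comparison of scales follows the high-low method used by Cohen et al. (2023). Restricting digits to control carries goes back at least to Behrend (1946). We know of no published capacity law for optimal scheduling of direct routes under both delay limits.

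### 1.2 Summary of Main Contributions

All results are asymptotic in $D$ and concern the model of Section 2.

i. No scheduler exceeds capacity $O(H^2LR\log^2D)$. If $H^2LR\le D^{1-\eta}$, the factor $L$ can be deleted.

ii. If $H\ge3$, $L\ge D^\eta$ and $H^2L^{2/3}R\ge D^{1+\eta}$, an online policy attains $\min\{H^2LR,HD\}$ within a factor $D^\eta$, using only slight speed changes. This is the main contribution. The policy writes each heading in base $B$ and obtains a departure phase by reading digits back in base $-B$.

iii. In a specified high-demand range, and for providers of equal size, this policy is within a factor $O(D^\eta\log D)$ of the optimal fair and risk-averse cost, for all fairness weights and risk levels simultaneously.

**Notation** The letters $c,C$ denote positive constants that depend only on the constant $A$ below, and $C_\eta$ may also depend on $\eta$. We write $v(\theta)=(\cos\theta,\sin\theta)$, $e^\perp$ for the counterclockwise rotation of $e$ by $\pi/2$, and $\|y\|_{\mathbb T}$ for the distance from $y$ to $\mathbb Z$. We use the Mecke formula (Last and Penrose 2017): an expected sum over tuples of distinct Poisson points equals an integral against the product intensity, with the remaining points distributed as the original process.

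**Organization** Section 2 states the model and the main theorem. Section 3 proves the upper bounds, and Section 4 constructs the policies. Section 5 treats delay, fairness and risk. Section 6 concludes.

## 2 Model Formulation

### 2.1 Overview

The separation minimum and the top speed both equal one. Requests arrive on $[0,T]$ as a Poisson process of rate $\Lambda$, with independent, identically distributed origin-destination pairs.

**Assumption 1.** For a fixed $A\ge1$, the origin-destination pair has density at most $AD^{-4}$ on $[0,D]^2\times[0,D]^2$, and every trip has length at least $D/A$.

In polar coordinates, it follows that the origins $o$, headings $\theta$ and request times $t$ have intensity at most
$$A\Lambda D^{-2}\,do\,d\theta\,dt.\tag{1}$$

### 2.2 Model Decisions

The manager rejects a request or assigns it one of $H$ layers, a takeoff time no earlier than $t$, and a speed profile in $[0,1]$ along its straight route. *Ground delay* is takeoff time minus $t$. *Airborne delay* is flight time minus route length. Airborne delay may not exceed $R$, and the sum of the two delays may not exceed $L$. Throughout, $1\le R\le L\le D$ and $1\le H\le D$.

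Two airborne aircraft in one layer *conflict* if their distance is below one. A feasible plan has no conflicts. Climb, descent, acceleration limits and vertiport capacities are not modeled.

### 2.3 The Capacity Law

Let $F(\Lambda)$ be the upper limit, as $T\to\infty$, of the expected maximum number of requests in a feasible plan, divided by $\Lambda T$. The *capacity* is $\Lambda^*=\sup\{\Lambda:F(\Lambda)\ge1/2\}$.

**Theorem 1.** *Fix $\eta\in(0,1/3]$, and let $D$ be sufficiently large in terms of $\eta$ and $A$. Suppose that Assumption 1 holds, $H\ge3$, and $L\ge D^\eta$.*

*(a) If $H^2L^{2/3}R\ge D^{1+\eta}$, then*
$$D^{-\eta}\min\{H^2LR,HD\}\le\Lambda^*\le C\log^2D\,\min\{H^2LR,HD\}.$$

*(b) If $H^2LR\le D^{1-\eta}$, then*
$$D^{-\eta}H^2R\le\Lambda^*\le CH^2R\log^2D.$$

The theorem follows from Propositions 1–3 below.

## 3 Model Properties

We first bound the number of short constant-speed legs that can be separated, and then cut flights into such legs.

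### 3.1 Conflicts Among Short Legs

Let $d\ge\max\{2,L\}$, and divide lengths and times by $d$. Put $\ell=L/d$. A *leg* is a point $(o,\theta,t)$ of $\mathcal X=[0,1]^2\times[0,2\pi)\times[0,1]$, which carries the uniform probability measure $\Pi$. Let $\mathcal G$ be the set of multiples of $1/(8d)$ in $[0,\ell]$, and let $m=|\mathcal G|\le9L$.

An *option* $(o,\theta,t,g)\in\mathcal X\times\mathcal G$ occupies $o+uv(\theta)$ at time $t+g+u$ for $0\le u\le1$. Two options are *adjacent* if at some time their distance is below $1/(2d)$. A *selection* is a measure $\mu$ on options whose $\mathcal X$-marginal is at most $\Pi$. Let $\mathcal E(\mu)$ be the $\mu\otimes\mu$-measure of the adjacent pairs.

**Lemma 1.** *Let $\mu$ be a selection of mass $\gamma$.*

*(i) We have $\mathcal E(\mu)\ge c\gamma^3/(dL)$.*

*(ii) If $\gamma^2\ge C\ell\log d$, then $\mathcal E(\mu)\ge c\gamma^3/d$.*

*Proof.* Let $p_g$ be the Lebesgue density of $\mu(\cdot,g)$, so that $\sum_gp_g\le1$. The takeoff density is $q(o,\theta,s)=\sum_gp_g(o,\theta,s-g)\le m$. Let $\chi$ be the uniform probability density on the disc of radius $1/(4d)$ about the origin. With convolution in space, define
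$$f(x,\theta,s)=\int_0^1(\chi*q)(x-uv(\theta),\theta,s-u)\,du,$$
$$\mathcal B(f,f')=\int|v(\theta)-v(\theta')|\,f(x,\theta,s)f'(x,\theta',s)\,d\theta\,d\theta'\,dx\,ds.$$

A pair of options contributes to $\mathcal B(f,f)$ its relative speed times the time integral of $\chi*\chi$ at its relative position. This function is at most $Cd^2$ and vanishes outside the open disc of radius $1/(2d)$. The contribution is therefore at most $Cd$, and it is zero for nonadjacent pairs. Thus
$$\mathcal E(\mu)\ge c\,\mathcal B(f,f)/d.\tag{2}$$

Suppose $f\le Y$, and put $\bar f=\int f\,d\theta$. For each $(x,s,\theta)$, at least half of the mass $\bar f$ lies at angular distance at least $\bar f/(4Y)$ from $\theta$. Hence $\mathcal B(f,f)\ge cY^{-1}\int\bar f^3$. The function $\bar f$ has integral $\gamma$ and support of bounded volume, so Hölder's inequality gives
$$\mathcal B(f,f)\ge c\gamma^3/Y.\tag{3}$$
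Taking $Y=m$ proves (i). For (ii), see Appendix A.1. □

**Lemma 2.** *Let $\kappa,\gamma_0>0$, and suppose that $\mathcal E(\mu)\ge\kappa\gamma^3$ for every selection of mass $\gamma>\gamma_0$. Draw a Poisson set of legs with intensity $n\Pi$. Let $X$ be the largest number of them that can be given pairwise nonadjacent options. Then*
$$\mathbb EX\le C\Big(1+\gamma_0n+\frac{\log(2m)\log(2+nm)}{\kappa\gamma_0}\Big).$$

*Proof.* Fix a set $I$ of pairwise nonadjacent options on distinct sampled legs. Initially all options in $\mathcal X\times\mathcal G$ are live. At any stage, let $a(x)$ count the live options of $x\in\mathcal X$, and put $\gamma=\Pi\{a>0\}$. Let $\mu$ divide $\Pi(dx)$ equally among the live options of $x$. Call a live option *heavy* if its neighborhood has $\mu$-measure at least $\kappa\gamma^2/2$.

Repeat the following while $\gamma>\gamma_0$. If an unrecorded member of $I$ is heavy, record one such member and delete its neighbors. Otherwise delete all heavy options. Unrecorded members of $I$ always stay live.

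The potential $\int\sum_{i=1}^{a(x)}i^{-1}\,\Pi(dx)$ is at most $\gamma(1+\log m)$, and each deletion lowers it by at least the deleted $\mu$-measure. The hypothesis implies that heavy options have measure at least $\kappa\gamma^3/2$, so the procedure stops. While $2^{-j-1}<\gamma\le2^{-j}$, it makes at most $2^{j+3}(1+\log m)/\kappa$ records. The total is at most $r=16(1+\log m)/(\kappa\gamma_0)$.

The ordered list of records determines the run, because a step makes a record exactly when the next listed option is heavy. The list therefore determines a set of $\Pi$-measure at most $\gamma_0$ that contains all other legs of $I$. A Poisson variable of mean at most $\gamma_0n$ reaches $y\ge e^2\gamma_0n$ with probability at most $e^{-y}$. Summing over lists by the Mecke formula gives $\mathbb P(X\ge r+y)\le(1+nm)^re^{-y}$. Integrating this bound proves the lemma. □

### 3.2 Upper Bounds on Capacity

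**Proposition 1.** *For large $D$, we have $\Lambda^*\le C\min\{H^2LR\log^2D,HD\}$. If $H^2LR\le cD/\log D$, then $\Lambda^*\le CH^2R\log^2D$.*

*Proof.* A layer holds at most $CD^2$ aircraft, and each flight lasts at least $D/A$. Hence $\Lambda^*\le CHD$. We may therefore assume $\Lambda\le CD^2$ and $LR\le cD$.

Put $M=\lceil16R\rceil$ and $d=D/(2AM)\ge\max\{2,L\}$. On each route take the $M$ pieces between arc lengths $(2j+1)d$ and $(2j+2)d$, for $0\le j<M$. A served flight gains at most $1/8$ of delay on each of at least $M/2$ pieces. Replace such a piece by unit-speed motion, with its initial delay rounded down to a multiple of $1/8$. Throughout this motion the real aircraft is airborne and within distance $1/4$. Replacements from different flights in one layer thus stay at distance at least $1/2$.

Group the pieces into space-time cubes of side $d$ by starting point and undelayed starting time. Each flight contributes at most one piece to a cube. By (1), the pieces in a cube form a Poisson process dominated, after rescaling, by intensity $n\Pi$ with $n=C\Lambda d/M$.

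Apply Lemma 2 with Lemma 1(i) and $\gamma_0=\log D\sqrt{dL/n}$. Then apply it with Lemma 1(ii) and $\gamma_0=\max\{\log D\sqrt{d/n},\,C\sqrt{\ell\log D}\}$. Using $\mathbb EX\le n$ when $\gamma_0\ge1$, we obtain
$$\mathbb EX\le C\log D\sqrt{ndL},\qquad \mathbb EX\le C\log D\sqrt{nd}+Cn\sqrt{\ell\log D}.$$

For large $T$ there are at most $CM^2T/d$ cubes. Summing over cubes and layers, and dividing by $M\Lambda T/2$, gives
$$F(\Lambda)\le CH\log D\sqrt{\frac{LR}{\Lambda}},\qquad F(\Lambda)\le CH\log D\sqrt{\frac R\Lambda}+CH\sqrt{\frac{LR\log D}{D}}.$$
Both claims follow. □

## 4 A Solution Method

A policy is *online* if it fixes each request's outcome at its request time, using only that request, earlier requests and its own random choices. Rejection probabilities below hold for a request with any prescribed origin, destination and time, added to the Poisson process.

**Proposition 2.** *Under the hypotheses of Theorem 1(a), let $\Lambda\le D^{-\eta}\min\{H^2LR,HD\}$. There is an online policy that always produces a feasible plan, keeps all speeds in $[1-R/D,1]$, and rejects each request with probability at most $D^{-2}$.*

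Ground delays will place aircraft on moving lines, called fronts, whose headings agree to roughly $1/(HL)$. An aircraft then has to pass only about $\Lambda/(H^2L)$ others on its own front, which explains the product law. The main task is to let whole bands of fronts cross at the cost of one small adjustment per aircraft.

### 4.1 Parameters and a Digit Identity

Set
$$S=D^{\eta/20},\quad N=\lceil100/\eta\rceil,\quad N'=125N^2,\quad J_0=\lceil40(3N'+5)/\eta\rceil,\quad \beta=\frac1{100NJ_0}.$$
Let $B$ be the largest multiple of $1/\beta$ not exceeding $S^{1/(3N'+5)}$. Put $U=B^{3N'+3}$ and $Z=12NU$. For large $D$, the number $B$ exceeds any fixed $C_\eta$, and
$$S^N\ge D^5,\qquad B^{J_0}\ge D,\qquad U\le S/B^2,\qquad 5Z\le\beta S.$$

Give each layer a sector of headings of width $\Theta=2\pi/H\le2\pi/3$. We describe one layer, with axes chosen so that its headings lie in $[0,\Theta)$. Set
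$$\rho=\frac{S^5D}{R},\quad K=\lceil\Theta\sqrt\rho\rceil,\quad\alpha=\frac\Theta K,\quad P=\frac L4,\quad w=\frac P{KS^2},\quad J=\lfloor\log_B(w/S)\rfloor.$$
The hypotheses give $K\le1+2\pi L^{1/3}S^{-15/2}\le L^{1/3}S^{-6}$. Consequently,
$$w\ge S^2K^2\ge S^2\Theta^2\rho,\qquad S\le wB^{-J}<BS,\qquad J\le J_0,\qquad\alpha^2\rho\le1.\tag{4}$$
If $K\ge2$, then also $\alpha^2\rho\ge1/4$.

For $r\in\{0,\dots,\beta B-1\}^J$, define
$$r^+=\sum_{i=1}^Jr_iB^{-i},\qquad r^-=\sum_{i=1}^Jr_i(-B)^{-i}.$$
Distinct strings have values of $r^-$ at least $B^{-J}$ apart. Moreover, $|r^-|\le\beta$, and $r^-$ is within $\beta B^{-j}$ of $B^{-j}\mathbb Z$ for $0\le j\le J$.

**Lemma 3.** *For any two such strings $r,s$ and every integer $n$,*
$$\|B^{2n}(r^+s^-+s^+r^-)\|_{\mathbb T}\le1/10.$$

*Proof.* We have
$$r^+s^-+s^+r^-=\sum_{i,j}r_is_j\big((-1)^i+(-1)^j\big)B^{-i-j}.$$
Terms with $i+j$ odd vanish. The sum is therefore $\sum_{h=1}^Jc_hB^{-2h}$ with integers $|c_h|\le2J\beta^2B^2$. After multiplication by $B^{2n}$, the terms with $h\le n$ are integers. The others total at most $4J\beta^2\le1/10$ in absolute value. □

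### 4.2 Ground Delay Assignment

We use the slowed clock $\tau=t/\Gamma$, where $\Gamma=1+4S/\rho$. An *epoch* is an interval $[i\rho,(i+1)\rho)$ with $i\in\mathbb Z$.

**Groups** For $0\le k<K$, *group* $k$ consists of the headings in $[k\alpha,(k+1)\alpha)$. Put $e_k=v(k\alpha)$, and define the *phase* $\varphi_k(x,\tau)=\tau-e_k\cdot x$.

For a heading $\theta$ in this group, write the first $J$ base-$B$ digits of $(\theta-k\alpha)/\alpha$ as $\beta Bq_i+r_i$, with $0\le r_i<\beta B$. Call $q$ its *type* and $r$ its *string*. Number the types $\iota(q)=0,\dots,\beta^{-J}-1$. There are at most $C_\eta$ of them.

**Bands and Fronts** For each $k$ and $0\le j<N$, independently draw $\omega_{kj}$ uniformly from $[jP/N,\,jP/N+P/(2N)]$. Each number
$$\omega=\omega_{kj}+100w\,\iota(q)+nP,\qquad n\in\mathbb Z,$$
is the center of a *band* $\{|\varphi_k-\omega|\le w\}$ of group $k$, type $q$ and copy $j$. The band contains one *front* $\{\varphi_k=\omega+wr^-\}$ for each string $r$. Since $100w\beta^{-J}\le P/(2N)$, centers in one group are at least $100w$ apart. Distinct fronts of one group thus differ in phase by at least $S$.

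**Nominal Trajectories** Consider a request $a$ with origin $o$, heading $\theta$ and time $t$. In each copy, exactly one front of its group, type and string passes $o$ at a time $\tau_a\in[t/\Gamma+S,\,t/\Gamma+S+P)$. This gives $N$ candidate trajectories
$$x_a(\tau)=o+(\tau-\tau_a)V_a,\qquad V_a=e_k+\nu_ae_k^\perp,\qquad\nu_a=\tan(\theta-k\alpha)\in[0,2\alpha].$$
Each is defined for all $\tau$, follows the requested line, and stays on its front. Its *lifetime* is $[\tau_a-S,\tau_a+2D]$. Along it,
$$\frac{d\varphi_l}{d\tau}=1-\cos\Delta-\nu_a\sin\Delta,\qquad\Delta=(l-k)\alpha.\tag{5}$$

**Cells** Partition space-time into *cells* with sides $\rho$, $w/\Theta$ and $w$ in the coordinates $(\tau,x_2,\tau-x_1)$, aligned with the epochs. Let $Q^+$ be the union of a cell $Q$ and its 26 neighbors. Call $Q$ *light* if $Q^+$ meets at most $N$ bands.

We have $\varphi_k=\cos(k\alpha)(\tau-x_1)+(1-\cos k\alpha)\tau-\sin(k\alpha)x_2$. By (4), each phase therefore varies by at most $9w$ on $Q^+$, so $Q^+$ meets at most one band per group. Along a nominal trajectory, $x_2$ and $\tau-x_1$ change at rates at most $2\Theta$ and $3\Theta^2$. Each changes by at most one cell side per epoch, so the trajectory visits at most four cells in an epoch.

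**Ranks** A *node* is an integer multiple of $10N\rho$. Two requests assigned to the same front of group $k$ are *linked* at a node if their lateral coordinates $e_k^\perp\cdot x_a$ then differ by at most
$$y_0=S+20N\rho\,\alpha B^{-J}.$$
The *rank* of $a$ at that node is the largest number of links in a chain that starts at $a$ and has decreasing request times.

**Algorithm 1.** For each arriving request:

1. Assign the first candidate that, during its lifetime, enters no band of any group $l$ with $0<|l-k|<S$. Reject if there is none.
2. Reject if this trajectory visits a cell that is not light, in any epoch meeting its lifetime.
3. Reject if its rank exceeds $N$ at a node within $20N\rho$ of its lifetime.
4. Otherwise accept, and fly $x_a(\tau-z_a(\tau))$ from origin to destination, with the lag $z_a$ of Section 4.4.

**Lemma 4.** *Each request is rejected with probability at most $D^{-2}$.*

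*Proof.* For Step 1, fix the offsets $\omega_{lj}$ of all other groups. If $|l-k|<S$, then by (5) the phase $\varphi_l$ varies over the lifetime by at most $9S^2D/\rho\le36P/S^3$. Shifting $\tau_a$ shifts this range by the same amount. The forbidden values of $\tau_a$ modulo $P$ therefore have measure at most
$$2SN\beta^{-J}(36P/S^3+2w)\le C_\eta P/S.$$
Modulo $P$, the $N$ candidate times are independent and uniform on arcs of length $P/(2N)$. All fail with probability at most $(C_\eta/S)^N$.

For Step 2, fix the offsets of group $k$ and one candidate. It visits at most $D$ relevant cells. For each such $Q$, every other group independently has a band meeting $Q^+$ with probability at most $C_\eta w/P\le1/(KS)$. Thus $Q$ fails to be light with probability at most $S^{-N}$. A union bound over cells and candidates gives $NDS^{-N}$.

For Step 3, fix all offsets, a front and a node. Consider the requests assigned to that front with lateral coordinate in a given interval of length $2y_0$. Their headings lie in an interval of length $\alpha B^{-J}\le\Theta S^4/P$. Given the heading, the origin lies in a strip of width at most $2y_0$. Given both, the request time lies in an interval of length at most $2P$. By (1), their mean number is at most
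$$C\Lambda\Theta S^4y_0/D\le C_\eta S^{13}\Lambda\Big(\frac1{HD}+\frac1{H^2LR}\Big)\le\frac1S.$$
By the Mecke formula, the expected number of chains from $a$ with $N+1$ links is at most $S^{-N-1}$. There are at most $D$ relevant nodes.

Adding the three bounds and using $S^N\ge D^5$ proves the lemma. □

### 4.3 Crossing of Two Bands

All lags will satisfy $|z_a|\le Z$. The actual position is $x_a(\tau)-z_a(\tau)V_a$, so a conflict at time $\tau$ implies
$$|x_a(\tau)-x_b(\tau)|\le5Z.\tag{6}$$

**Lemma 5.** *Fix an epoch, two bands of groups $k$ and $l\ge k+S$, and a number $y\ge B^3$. There is a modulus $u\in[y,B^2y)$ with the following property. Each request $a$ on either band has numbers $\psi_a$ and $\kappa_a\in[0.4,1.1]$ that do not depend on other requests. Two aircraft on opposite bands cannot conflict at a time in the epoch at which both satisfy $|z_a|\le Z$ and*
$$\|(\psi_a+\kappa_az_a)/u\|_{\mathbb T}\le1/10.\tag{7}$$

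*Proof.* Put $\delta=(l-k)\alpha/2\le\pi/3$ and $\sigma=2\sin\delta\ge S\alpha/2$. Let $e$ be the unit bisector of $e_k$ and $e_l$, and let $\Psi(x,\tau)=\tau\cos\delta-e\cdot x$. Choose an integer $n$ such that $u=\alpha wB^{-2n}/\sigma$ lies in $[y,B^2y)$.

Let $a$ be in group $k$ with string $r$, and let $b$ be in group $l$ with string $s$. Their headings within their groups, truncated to $J$ digits, and the phases of their fronts have the form
$$\bar\nu_a=\hat\nu+\alpha r^+,\quad\phi_a=\omega+wr^-,\qquad\bar\nu_b=\hat\nu'+\alpha s^+,\quad\phi_b=\omega'+ws^-.$$
Here $\hat\nu,\hat\nu',\omega,\omega'$ depend only on the bands. Set
$$\kappa_a=e\cdot V_a=\cos\delta+\nu_a\sin\delta,\qquad\kappa_b=e\cdot V_b=\cos\delta-\nu_b\sin\delta.$$

Along the respective nominal trajectories, define
$$\Phi_a=\Psi+\bar\nu_a\varphi_l/\sigma,\qquad\Phi_b=\Psi-\bar\nu_b\varphi_k/\sigma.$$
By (5),
$$\Phi_a'=(\bar\nu_a-\nu_a)\sin\delta-\bar\nu_a\nu_a\cos\delta,\qquad\Phi_b'=(\nu_b-\bar\nu_b)\sin\delta-\bar\nu_b\nu_b\cos\delta.$$
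Since $|\nu-\bar\nu|\le\alpha B^{-J}+\alpha^3$, (4) shows that each function changes by at most $4$ during the epoch. Let $\Phi_a^0,\Phi_b^0$ be their values at its start.

At a conflict, the values of $\Psi$ at the actual positions differ by less than one. Each equals the nominal value plus $\kappa z$. By (6), replacing $\varphi_l$ at $a$ by $\phi_b$ changes $\Phi_a$ by at most $5Z\alpha/\sigma\le1$, and likewise for $b$. Hence
$$\Big|\Phi_a^0+\kappa_az_a-\Phi_b^0-\kappa_bz_b-\frac{\bar\nu_a\phi_b+\bar\nu_b\phi_a}{\sigma}\Big|\le11.$$

Now set
$$\psi_a=\Phi_a^0-\frac{\bar\nu_a\omega'+\hat\nu'wr^-}{\sigma},\qquad\psi_b=\Phi_b^0+\frac{\bar\nu_b\omega+\hat\nu ws^-}{\sigma}+\frac u2.$$
Each depends only on its own request, the bands and the epoch. Dividing the preceding inequality by $u$ gives
$$\Big|\frac{\psi_a+\kappa_az_a}u-\frac{\psi_b+\kappa_bz_b}u+\frac12-B^{2n}(r^+s^-+s^+r^-)\Big|\le\frac{11}u.$$
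By (7) and Lemma 3, the left side is at least $1/5$. This is impossible because $u\ge B^3$. □

An aircraft also needs opportunities to change its lag. Call a time *exposed* for a request $a$ in group $k$ if, for some $l$ with $|l-k|\ge S$, the value $\varphi_l(x_a(\tau),\tau)$ is within $5Z$ of the phase of a front of group $l$.

**Lemma 6.** *For an accepted request, every epoch meeting its lifetime contains an interval of length $\rho/(26NB)$ with no exposed time.*

*Proof.* At an exposed time, the nominal trajectory is inside the band of the front concerned. It visits at most four cells in the epoch, all light, so at most $4N$ bands matter.

Fix one, with center $\omega$. By (4) and (5), its phase moves linearly through a range of length $Y$, where
$$wB^{-J}\le S^2/20\le\Delta^2\rho/5\le Y\le\Delta^2\rho\le w.$$
Choose $g=wB^{-j}$, with $0\le j\le J$, such that $g\le Y\le Bg$. Since $5Z\le\beta g$, every exposed phase is within $2\beta g$ of $\omega+g\mathbb Z$. The exposed times for this band are therefore covered by at most $3Y/g\le3B$ intervals of total length at most $12\beta\rho$.

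Altogether, at most $12NB$ intervals of total length below $\rho/2$ are excluded. One of the remaining intervals has the stated length. □

### 4.4 Airborne Delay Assignment

A *junction* consists of a light cell $Q$ and two bands meeting $Q^+$ whose groups differ by at least $S$. Color it by the three indices of $Q$ modulo $5$ and by the position of the pair in a list of the pairs for $Q$. This uses at most $N'$ colors. To a junction of color $j\in\{1,\dots,N'\}$, apply Lemma 5 with the epoch of $Q$ and $y=B^{3j}$.

A request on either band is *subject* to the junction if its nominal trajectory visits $Q^+$ during that epoch. Over two consecutive epochs, the cells of a request's junctions differ by at most four in each index. These junctions thus have distinct colors, and their moduli differ pairwise by factors of at least $B$.

It follows that all their conditions (7) can be met within distance $U$ of any prescribed lag. Take the moduli in decreasing order. For modulus $u$, move the lag by at most $1.25u$ to make the left side of (7) zero. Later moves raise it to at most $3/B\le1/10$. The total movement is at most $3B^{3N'+2}\le U$.

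For an accepted request $a$, let $h_a$ be $10U$ times the linear interpolation of its ranks between nodes. On epochs meeting its lifetime, $h_a$ lies in $[0,10NU]$ and changes by at most $U$ per epoch.

At each endpoint of these epochs, choose $z_a$ within $U$ of $h_a$ so that (7) holds for all its junctions in both adjoining epochs. Inside an epoch, move linearly between the two endpoint values on the interval from Lemma 6, and keep $z_a$ constant elsewhere. Then
$$|z_a-h_a|\le2U,\qquad|z_a|\le Z,\qquad|z_a'|\le78NBU/\rho\le S/\rho.\tag{8}$$

*Proof of Proposition 2.* Algorithm 1 is online, and Lemma 4 bounds its rejections.

The real speed is $|V_a|(1-z_a')/\Gamma$. By (8) and $1\le|V_a|\le1+1/\rho$, it lies in $[1-8S/\rho,1]\subseteq[1-R/(4D),1]$. Airborne delay is therefore at most $R/2$. Takeoff occurs within $Z$ of $\tau_a$, so ground delay lies in $[0,\Gamma(P+2S)]\subseteq[0,L/2]$. The whole flight occurs within the lifetime.

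Suppose that accepted requests $a,b$ in groups $k,l$ conflict at time $\tau$. There are four cases.

- *They are on different fronts of one group.* The phases of their actual positions differ by at least $S-2Z>1$, which is impossible.
- *They are on the same front.* Their lateral velocities differ by at most $2\alpha B^{-J}$. By (6), they are linked at both nodes surrounding $\tau$, and the later request has the larger rank at both. Thus $|h_a-h_b|\ge10U$. By (8), their actual phases differ by at least $6U>1$.
- *We have $0<|k-l|<S$.* By (6), the nominal trajectory of $a$ is inside the band of $b$, contrary to Step 1.
- *We have $|k-l|\ge S$.* The cell $Q$ containing $(x_a(\tau),\tau)$ is light. By (6), both nominal points lie in $Q^+$, and $\tau$ is exposed for both requests. Both are subject to the same junction and satisfy its condition (7) at time $\tau$. This contradicts Lemma 5. □

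### 4.5 Small Delay Limits

**Proposition 3.** *Under the hypotheses of Theorem 1(b), let $\Lambda\le D^{-\eta}H^2R$. There is an online policy that always produces a feasible plan and rejects each request with probability at most $D^{-1/2}$.*

*Proof.* See Appendix A.2. □

## 5 Delay, Fairness and Risk

Throughout this section, $\eta\in(0,1/3]$ is fixed, $D$ is large, and $H\ge3$.

### 5.1 Delay Near the Packing Limit

**Corollary 1.** *Let $\Lambda=HD^{1-\eta}$. An online policy serves each request, with probability at least $1-D^{-2}$, within total delay*
$$D^\eta\max\{(D/H)^{1/2},(D/H^2)^{3/5}\}.$$
*The first term is the maximum when $H\ge D^{1/7}$. Serving half of the demand requires $L\ge cD^{-\eta/2}(D/H)^{1/2}/\log D$. Without airborne delay, it requires $L\ge cD^{1-\eta}/(H\log^2D)$.*

*Proof.* Apply Proposition 2 with $L$ and $R$ both equal to the displayed value. Then apply Proposition 1 with $R=L$ and with $R=1$. □

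### 5.2 The Fair and Risk-averse Objective

Let each of finitely many scenarios specify a demand rate $\Lambda$ and a number $H$ of usable layers. As in the second stage of FairUAM, the scenario is known when delays are assigned. The providers $i\in\mathcal L$ have equal demand rates, and each has its own origin-destination density satisfying Assumption 1.

Following the experiments of Sun et al., ground and airborne delay cost $1$ and $3$ per unit. A rejection costs a fixed amount between $D$ and $D^2$. Delays are now priced instead of capped. Let $a_i$ be the upper limit, as $T\to\infty$, of provider $i$'s expected cost divided by its expected number of requests.

For $\lambda\in[0,1]$ and $\varepsilon\in(0,1]$, let $V$ be the infimum over plans of
$$\mathrm{CVaR}_{1-\varepsilon}\left[\frac{\lambda\sum_ia_i+(1-\lambda)\max_ia_i}{\lambda|\mathcal L|+1-\lambda}\right].$$
Let $V_0$ be the same infimum with airborne delay forbidden.

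**Corollary 2.** *Suppose that $\max\{D^{6/5}H^{-2/5},H^2D^\eta\}\le\Lambda\le HD^{1-\eta}$ in every scenario, and put $W=\sqrt\Lambda/H$. Then*
$$\frac{c\,\mathrm{CVaR}_{1-\varepsilon}(W)}{\log D}\le V\le4D^\eta\,\mathrm{CVaR}_{1-\varepsilon}(W),\qquad V_0\ge\frac{c\,\mathrm{CVaR}_{1-\varepsilon}(W^2)}{\log^2D}.$$
*One policy attains the upper bound for all $\lambda$ and $\varepsilon$.*

*Proof.* The choice $L=R=D^\eta W$ satisfies the hypotheses of Proposition 2. It gives $a_i\le3D^\eta W+1$ for every provider.

Conversely, apply Proposition 1 with $L=R=cW/\log D$, which lies in $[1,D]$. In any plan, at least half of the demand is, in the long run, rejected or delayed by more than this amount. The bracketed expression is at least the mean of the $a_i$, and hence at least $cW/(2\log D)$. Without airborne delay, use $R=1$ and $L=cW^2/\log^2D$.

The claims follow because CVaR is monotone and positively homogeneous (Rockafellar and Uryasev 2000). □

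**Managerial Insight** In this demand range, ground holding alone is polynomially worse than a mixed policy, although ground delay is cheaper per unit. Moreover, the policy ignores provider identities and is nearly optimal for both efficiency and fairness. At the level of exponents, these two goals do not conflict.

## 6 Conclusion

We determined the capacity of direct-route airspace within a factor $D^\eta$ in two regimes. With small delay limits, capacity is governed by the airborne limit alone. With larger limits, it is governed by the product of the two, up to the packing bound.

The transition range $D^{1-\eta}<H^2LR<D^{1+\eta}L^{1/3}$ remains open. For a fixed number $H\ge3$ of layers, this leaves the delay exponent near the packing limit between $1/2$ and $3/5$. Algorithm 1 also requires extremely large $D$ with the present parameters, so it establishes a scaling law and is not yet an operational procedure. Practical constants and layers that close during a flight are natural next questions.

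## References

Barnier, N., C. Allignol. 2012. Trajectory deconfliction with constraint programming. *The Knowledge Engineering Review*, 27 (3).

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32 (12).

Bertsimas, D., S. Stock Patterson. 1998. The air traffic flow management problem with enroute capacities. *Operations Research*, 46 (3).

Bournaveas, N., B. Perthame. 2001. Averages over spheres for kinetic transport equations; hyperbolic Sobolev spaces and Strichartz inequalities. *Journal de Mathématiques Pures et Appliquées*, 80 (5).

Bulusu, V., R. Sengupta, E. R. Mueller, M. Xue. 2018. A throughput-based capacity metric for low-altitude airspace. *AIAA Aviation Forum*.

Busch, C., M. Magdon-Ismail, M. Mavronicolas, P. Spirakis. 2006. Direct routing: Algorithms and complexity. *Algorithmica*, 45 (1).

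Cohen, A., C. Pohoata, D. Zakharov. 2023. A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253.

De Carufel, J.-L., D. Hill, A. Maheshwari, S. Roy, L. F. Schultz Xavier da Silveira. 2021. Constant delay lattice train schedules. arXiv:2107.04657.

Demaine, E. D., S. P. Fekete, P. Keldenich, H. Meijer, C. Scheffer. 2018. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. arXiv:1801.01689.

Golse, F., P.-L. Lions, B. Perthame, R. Sentis. 1988. Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, 76 (1).

Kendall, A. P., J.-P. Clarke. 2026. An analytical methodology for quantifying airspace conflict rate and complexity. arXiv:2606.14897.

Kleitman, D. J., K. J. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41 (2).

Last, G., M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

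Leighton, F. T., B. M. Maggs, S. B. Rao. 1994. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14 (2).

Mao, Z.-H., E. Feron, K. Bilimoria. 2001. Stability and performance of intersecting aircraft flows under decentralized conflict avoidance rules. *IEEE Transactions on Intelligent Transportation Systems*, 2 (2).

Rockafellar, R. T., S. Uryasev. 2000. Optimization of conditional value-at-risk. *Journal of Risk*, 2.

Sun, L., H. Deng, P. Wei, W. Xie. On a fair and risk-averse urban air mobility resource allocation problem under demand and capacity uncertainties. Manuscript.

Sunil, E., J. Ellerbroek, J. M. Hoekstra, J. Maas. 2018. Three-dimensional conflict count models for unstructured and layered airspace designs. *Transportation Research Part C*, 95.

## Appendix A. Proofs

### A.1 Proof of Lemma 1(ii)

Let $q_0=\sum_gp_g\le1$ be the undelayed takeoff density, and define $f_0$ from it as $f$ was defined from $q$. Then $\|q_0\|_2^2\le\gamma$, and (3) gives $\mathcal B(f_0,f_0)\ge c\gamma^3$. By (2), it suffices to prove
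$$|\mathcal B(f,f)-\mathcal B(f_0,f_0)|=|\mathcal B(f-f_0,f+f_0)|\le C\gamma\ell\log d.\tag{9}$$

Take unitary Fourier transforms in $(x,s)$, with frequencies $(\zeta,\omega)$, and write $\langle y\rangle=(1+|y|^2)^{1/2}$. The definition of $f$ gives $|\hat f|\le C|\hat q|/\langle\omega+\zeta\cdot v\rangle$, where $v=v(\theta)$. The same bound holds for $f\pm f_0$ and $q\pm q_0$.

*An angular estimate.* With $v'=v(\theta')$, we claim that
$$\iint\frac{|v-v'|^2\,d\theta\,d\theta'}{\langle\omega+\zeta\cdot v\rangle^2\langle\omega+\zeta\cdot v'\rangle^2}\le\frac C{\langle(\zeta,\omega)\rangle^2}.\tag{10}$$
This is immediate unless $k=|\zeta|\ge1$ and $|\omega|\le2k$. In that case, choose the origin of $\theta$ so that $|\omega+\zeta\cdot v|=|a-y|$, where
$$a=k-|\omega|\in[-k,k],\qquad y=k(1-\cos\theta)=k|v-v(0)|^2/2.$$
For $|\theta|\le2\pi/3$ we have $|d\theta|\le C\,dy/\sqrt{ky}$. Elsewhere, $|a-y|\ge k/2$. Thus, for $j\in\{0,2\}$,
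$$I_j:=\int\frac{|v-v(0)|^j}{\langle a-y\rangle^2}\,d\theta\le\frac C{k^{(j+1)/2}}\int_0^\infty\frac{y^{(j-1)/2}}{\langle a-y\rangle^2}\,dy+\frac C{k^2}\le\frac{C\langle a\rangle^{(j-1)/2}}{k^{(j+1)/2}}.$$
The left side of (10) is at most $4I_0I_2\le Ck^{-2}$, as claimed.

Let $\|\cdot\|_\Omega$ be the $L^2$ norm in $(\zeta,\omega,\theta)$ restricted to $|\omega|\le\Omega$. Apply Plancherel's theorem, then Cauchy–Schwarz with (10), on dyadic frequency shells. This yields
$$|\mathcal B(f-f_0,f+f_0)|\le C\sum_{\Omega=1,2,4,\dots}\Omega^{-1}\|\hat q-\hat q_0\|_\Omega\,\|\hat q+\hat q_0\|_\Omega.\tag{11}$$

*The effect of delays.* Convolve in time with $k_\Omega(s)=\frac\Omega2e^{-\Omega|s|}$, whose Fourier multiplier is at least $1/2$ for $|\omega|\le\Omega$.

If $\ell\Omega\le1$, then $|k_\Omega(s-g)-k_\Omega(s)|\le2\ell\Omega\,k_\Omega(s)$ for all $g\in\mathcal G$. Hence $|(q-q_0)*k_\Omega|\le2\ell\Omega\,q_0*k_\Omega$, and $\|\hat q-\hat q_0\|_\Omega\le4\ell\Omega\sqrt\gamma$. The corresponding term in (11) is at most $C\ell\gamma$.

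If $\ell\Omega>1$, split $\mathcal G$ into at most $3\ell\Omega$ sets $G$ of diameter at most $1/\Omega$. Translating $k_\Omega$ by at most $1/\Omega$ changes it by a factor of at most $e$. Since the $p_g$ are nonnegative,
$$\|\hat q\|_\Omega^2\le C\ell\Omega\sum_G\Big\|\sum_{g\in G}p_g\Big\|_2^2\le C\ell\Omega\gamma.$$
Also, $\|q\|_2^2\le m\sum_g\|p_g\|_2^2\le m\gamma$.

Every term of (11) with $\Omega\le d$ is therefore at most $C\ell\gamma$. The terms with $\Omega>d$ total at most $Cm\gamma/d\le C\ell\gamma$. This proves (9). □

### A.2 Proof of Proposition 3

Keep $S,N,\rho,\Gamma$, the sectors, the clock and the epochs of Section 4, but put $Z=10N+1$. The hypotheses imply $HR\le\sqrt D$. Give request $a$ the nominal trajectory $x_a(\tau)=o+(\tau-\tau_a)v(\theta)$, with $\tau_a=t/\Gamma$ and lifetime $[\tau_a,\tau_a+2D]$. Lags will lie in $[0,Z]$.

An earlier request $b$ in the same layer is *close* to $a$ at a time in both lifetimes if $|x_a-x_b|\le3Z$. Every conflict requires closeness.

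Among requests whose lifetimes meet that of $a$, heading and nominal position at a fixed time have joint intensity at most $C\Lambda/D$, by (1). Suppose $b$ has heading within $\delta$ of that of $a$ and becomes close during a given interval of length $s$. Its position at the start of that interval then lies in a set of area at most $C_\eta(1+\delta s)$. The mean number of such requests is thus at most $C_\eta\Lambda\delta(1+\delta s)/D$.

For $(\delta,s)=(\Theta,\rho)$, this mean is at most $1/S$. For $(\delta,s)=(S/\rho,2D)$, it is at most $C_\eta\Lambda R^2/D^2\le C_\eta D^{-1/2-\eta}$. Reject $a$ if more than $N$ requests are close in some epoch, or if some close request has heading within $S/\rho$ of its own. The rejection probability is at most $DS^{-N}+C_\eta D^{-1/2-\eta}\le D^{-1/2}$.

For an accepted $a$, each earlier request is close only on an interval of length at most $C_\eta\rho/S$. Every epoch therefore contains an interval of length $\rho/(2N+2)$ on which no request is close. Change the lag only on these intervals, and linearly, so that $|z_a'|\le C_\eta/\rho$.

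By the same bound, the lag of an earlier accepted $b$ varies by at most one while it is close to $a$. The component of $x_a-x_b$ along the bisector of their headings is constant. Both unit velocities have the same component along this bisector, and it is at least $1/2$. A conflict with $b$ therefore requires $z_a$ to lie in a fixed interval of length at most $5$.

At each epoch boundary, choose $z_a\in[0,Z]$ outside the at most $2N$ such intervals arising from the two adjoining epochs. This avoids every conflict with an earlier flight. The speed and airborne delay bounds follow as in Proposition 2, and ground delay is at most $2Z\le L/2$. □
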